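# A Short Proof of the Bounded Mean-Delay and Non-Starvation Conditions in the Decoupled Aloha Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liew, Zhang and Chen found the offered loads at which slotted Aloha with exponential backoff safely has bounded mean queuing delay and no starvation. Their result concerns Poisson arrivals and the decoupled, or "proxy", model, in which all transmissions collide with the same probability $p$. We give a short proof in the same model, for every backoff factor $r>1$, every initial transmission probability and every number of nodes $N\ge2$. The key is a one-line identity: the tail of the service time at collision probability $p<1/r$ is proportional to its probability mass function at collision probability $pr$. This identity and the Pollaczek–Khinchine mean formula give the exact mean delay without transforms. We call a load safe if mean delay is bounded at every operating point of the model. The safe threshold is then the minimum of one concave function over one interval.**

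## 1. Introduction

An Aloha network [1] can deliver all of its offered traffic and still have infinite mean delay. Under exponential backoff, a packet that collides repeatedly stays at the head of its queue for a very long time, and the packets behind it must wait.

Liew, Zhang and Chen [2] quantified this effect in the proxy model. Their main result is that the offered load must stay below a *safe bounded-mean-delay (SBMD) throughput*. In the limit of many nodes, this throughput is about $0.2158$ for binary backoff, and it peaks at about $0.3545$ when $r\approx1.3757$.

This paper reproves that result, including the exact delay formula, the finite-$N$ thresholds and the starvation conditions. It makes two simplifications:

1. One identity for the service time replaces the transform calculations.

2. One application of the intermediate value theorem replaces the case analysis of operating points.

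Regarding the first, [2] writes the generating function of the service time as an infinite sum of products, inserts it into the transform of a queue with server vacations, and differentiates. We obtain the required moments by summing the identity. Vacations are not needed either, because slotting merely rounds up the departure times of an ordinary M/G/1 queue.

Regarding the second, [2] eliminates one root of the throughput equation, examines four arrangements of two points on the throughput curve, and adds a further arrangement for finite $N$. We observe that the operating points with infinite mean delay are those lying in a certain interval. A single argument then covers all arrangements and all $N$.

The only queuing result on which the proof relies is the textbook Pollaczek–Khinchine mean formula. No result of [2] is assumed.

**Related Work**

Kwak, Song and Miller [3] derived the saturation throughput for general $r$. Yang and Yum [4] found the threshold $0.2158$ for finite access-delay variance when $r=2$.

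The closest alternative to the delay calculation in [2] is that of Dai and Lee [5], who treat Bernoulli arrivals and an immediate first transmission. They differentiate a recursion for generating functions twice, remove a cutoff on the backoff stage, and apply the Pollaczek–Khinchine formula. For window-based backoff, Cho and Jiang [6] compute the second moment by expanding and rearranging a square, and they determine which moments are finite. Zhang, Liew and Chen [7] extend [2] to delay variance in wireless LANs. Our calculation needs no differentiation, cutoff or cross terms.

Several of our ingredients are known. The saturation fixed point and its treatment by monotonicity and renewal arguments come from Bianchi [8] and Kumar et al. [9]. The examination of all equilibria of an Aloha network goes back to work on bistability [10], and is applied to exponential backoff in [11]. It is also standard that the time spent in backoff stage $i$ is proportional to $(pr)^i$ [11]. Our identity refines this fact by recording the age of the packet. We have not seen it in the backoff literature, but the resulting moment recursion has a familiar continuous-time analogue for exponential functionals of Lévy processes [12].

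Like the analysis in [2], our theorem concerns the proxy model only. The real network can behave differently [5], [13].

Section 2 states the theorem and treats saturation. Section 3 derives the mean delay and the safe threshold. Section 4 optimizes $r$, Section 5 treats starvation, and Section 6 summarizes.

## 2. System Model and Saturation Analysis

### 2.1 System Model

**Real System**

There are $N\ge2$ nodes, each with an unlimited first-in-first-out queue. Packets reach each node in a Poisson process of rate $\lambda=S_o/N$, where $S_o>0$ is the offered load. Slots have unit length, and service begins only at a slot boundary.

A head-of-line (HOL) packet that has collided $i$ times is in *stage* $i$. It is sent in each slot with probability $1/(r_0r^i)$, where $r_0\ge1$ and $r>1$. It departs at the end of the first slot in which it is sent alone.

**Proxy System**

In the proxy system, each transmission of a node collides independently with probability $p$. Let $p_t$ be the resulting long-run number of transmissions per slot by that node. We call $p$ an *operating point* if

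$$p=1-(1-p_t)^{N-1}. \tag{1}$$

We may assume $p<1$: if $p=1$, the stage grows without bound, so $p_t=0$ and (1) fails.

Let $X_p$ be the service time, that is, the number of slots a packet spends at the HOL. Put $m(p)=E[X_p]$ and $\rho=\lambda m(p)$. The queue is *saturated* if $\rho\ge1$. The *saturated network* is the one whose queues are never empty.

Let $D$ be the steady-state time from a packet's arrival to its departure, with $D=\infty$ if there is no steady state. Following [2], we call an operating point *non-starved* if $E[X_p^2]<\infty$.

We call $S_o$ *safe* if $E[D]<\infty$ at every operating point. In [2], safety is described in words and motivated by simulation. Section 3.3 shows that our definition selects the same loads.

**Theorem** (the main result of [2]). *Consider the proxy system with $N\ge2$, $r>1$ and $r_0\ge1$. Define*

$$S(p)=N(1-p)\left[1-(1-p)^{1/(N-1)}\right],\qquad
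N_s^*=1+\frac{\ln(1-r^{-2})}{\ln\left(1-\frac{r}{r_0(r+1)}\right)}. \tag{2}$$

*(a) At collision probability $p$, the mean delay is finite if and only if $pr+\lambda r_0<1$ and $pr^2<1$. In that case,*

$$E[D]=\frac12+\frac{r_0}{1-pr}+\frac{\lambda r_0\,(pr^2+2r_0-1)}{2(1-pr^2)(1-pr-\lambda r_0)}. \tag{3}$$

*(b) The saturated network has a unique operating point $p_s$, with throughput $S_s=S(p_s)$. A load $S_o$ is safe if and only if $S_o<S_{SBMD}$, where*

$$S_{SBMD}=\begin{cases}S_s, & N<N_s^*,\\ \min[S(r^{-2}),\,S_s], & N\ge N_s^*.\end{cases} \tag{4}$$

*(c) For fixed $r$ and $r_0$,*

$$\lim_{N\to\infty}S_{SBMD}=\min\left[\frac{r^2-1}{r^2}\ln\frac{r^2}{r^2-1},\ \frac{r-1}{r}\ln\frac{r}{r-1}\right]. \tag{5}$$

*This limit has a unique maximizer $r^*>1$, at which the two terms are equal.*

*(d) A non-saturated operating point is non-starved if and only if its mean delay is finite. The saturated network is non-starved if and only if $N<N_s^*$. For $N\ge N_s^*$, all operating points are non-starved if and only if $S_o<S_{SBMD}$.*

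### 2.2 Saturation Throughput Analysis

We keep the division into global, local and coupling analyses used in [2].

**Global Analysis**

A packet needs $1/(1-p)$ transmissions on average. By the strong law of large numbers, a node that delivers $\theta$ packets per slot has $p_t=\theta/(1-p)$. Whether or not the node is saturated, (1) is therefore equivalent to

$$S(p)=N\theta. \tag{6}$$

The function $S(p)=N[(1-p)-(1-p)^{N/(N-1)}]$ is continuous and strictly concave, with $S(0)=0$. It is at most $1$, since it equals the binomial probability $Nt(1-t)^{N-1}$ with $t=1-(1-p)^{1/(N-1)}$.

**Local Analysis**

**Observation 1:** *If $pr\ge1$, then $m(p)=\infty$. If $pr<1$, then*

$$m(p)=\frac{r_0}{1-pr},\qquad \Pr[X_p\ge n]=m(p)\Pr[X_{pr}=n]\quad(n\ge1). \tag{7}$$

*Proof.* Let a packet back off forever, as though all its transmissions collided. Let $H_i$ be the slot of its stage-$i$ transmission, with $H_{-1}=0$. The law of these times does not involve $p$. We have $X_p=H_C$, where the number of collisions $C$ is independent of the $H_i$ and $\Pr[C\ge i]=p^i$.

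The packet is in stage $i$ during slot $n$ when $H_{i-1}<n\le H_i$. Given this event, $H_i=n$ with probability $1/(r_0r^i)$. Hence

$$\Pr[X_p\ge n]=\sum_{i\ge0}p^i\Pr[H_{i-1}<n\le H_i]=r_0\sum_{i\ge0}(pr)^i\Pr[H_i=n]. \tag{8}$$

Summing over $n$ gives $m(p)=r_0\sum_i(pr)^i$. If $pr<1$, then $(1-pr)(pr)^i$ is the distribution of $C$ at collision probability $pr$. The right side of (8) is then $m(p)\Pr[X_{pr}=n]$. ∎

Multiplying the identity in (7) by $2n-1$ and summing gives, for $pr<1$,

$$E[X_p^2]=m(p)\,[\,2m(pr)-1\,]. \tag{9}$$

All the summands are nonnegative, so (9) also holds when its sides are infinite. In particular, $E[X_p^2]$ is finite exactly when $pr^2<1$.

**Coupling Analysis**

A node whose queue is never empty has $\theta=1/m(p)$. Equation (6) becomes $\phi(p)=1$, where $\phi(p)=S(p)m(p)/N$. For $p\ge1/r$ we have $\phi(p)=\infty$. For $p<1/r$,

$$\phi(p)=r_0\left[1-(1-p)^{1/(N-1)}\right]\cdot\frac{1-p}{1-pr}. \tag{10}$$

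Both factors are strictly increasing, and $\phi$ rises continuously from $0$ to $\infty$. Thus $\phi(p)=1$ has exactly one solution $p_s$, and $0<p_s<1/r$.

Moreover, $p_s<r^{-2}$ is equivalent to $\phi(r^{-2})>1$. Substituting in (10) and taking logarithms,

$$p_s<r^{-2}\iff(1-r^{-2})^{1/(N-1)}<1-\frac{r}{r_0(r+1)}\iff N<N_s^*. \tag{11}$$

## 3. Delay Analysis

### 3.1 Global Analysis

Let packet $k$ of a node have arrival time $a_k$, service time $X^{(k)}$ and departure time $d_k$. Unrolling the usual recursion $d_k=\max(\lceil a_k\rceil,d_{k-1})+X^{(k)}$ gives

$$d_k=\max_{j\le k}\left(\lceil a_j\rceil+X^{(j)}+\dots+X^{(k)}\right). \tag{12}$$

If $m(p)<\infty$, the strong law shows that the $j$th term is $j/\lambda+(k-j)m(p)+o(k)$, uniformly in $1\le j\le k$. Hence $d_k/k\to\max[1/\lambda,m(p)]$ almost surely. If $m(p)=\infty$, the term $j=1$ gives the same conclusion. Thus $\theta=\min[\lambda,1/m(p)]$, and by (6) the operating points are the solutions of

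$$S(p)=\min[S_o,\ N/m(p)]. \tag{13}$$

**Observation 2:** *The non-saturated operating points are the solutions of $S(p)=S_o$ with $p<p_s$. There is a saturated operating point if and only if $S_o\ge S_s$, and it is $p_s$.*

*Proof.* By Section 2.2, $S(p)-N/m(p)$ has the sign of $p-p_s$. Below $p_s$, equation (13) therefore says $S(p)=S_o$, and then $\rho=\phi(p)<1$. At $p_s$, it says $S_o\ge S_s$, and then $\rho=S_o/S_s\ge1$. Above $p_s$, it has no solution. ∎

### 3.2 Local Analysis

We use the following form of the Pollaczek–Khinchine formula [14]. An ordinary first-in-first-out M/G/1 queue with arrival rate $\lambda$ and service time $X$ has a steady state if and only if $\rho=\lambda E[X]<1$. Its steady-state waiting time $W$ then satisfies

$$E[W]=\frac{\lambda E[X^2]}{2(1-\rho)}, \tag{14}$$

where both sides may be infinite.

**Observation 3:** *If $\rho\ge1$, then $E[D]=\infty$. If $\rho<1$, then*

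$$E[D]=\frac12+m(p)+\frac{\rho}{1-\rho}\left[m(pr)-\frac12\right]. \tag{15}$$

*Proof.* Service times are integers, so the ceiling in (12) can be moved outside the maximum. What remains inside is the departure time from an ordinary M/G/1 queue with the same input. The two delays thus differ by less than one slot, which settles the case $\rho\ge1$.

Let $\rho<1$ and consider the steady state, in which the maximum in (12) extends over the infinite past. A packet arriving at time $a$ leaves at $\lceil a+W+X_p\rceil$. The ordinary queue ignores slot boundaries, so the law of $(W,X_p)$ does not depend on $a$. A typical Poisson arrival is uniformly placed within its slot. Therefore

$$D=W+X_p+U, \tag{16}$$

with $U$ uniform on $[0,1)$ and independent of $(W,X_p)$. Take expectations and use (14) and (9). ∎

By Observation 1, $\rho<1$ means $pr+\lambda r_0<1$, and $m(pr)<\infty$ means $pr^2<1$. Substituting the values of $m(p)$ and $m(pr)$ turns (15) into (3). This proves part (a).

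### 3.3 Coupling Analysis

By Observations 2 and 3, an operating point has infinite mean delay exactly when it belongs to

$$I=\left[\min(r^{-2},p_s),\ p_s\right].$$

**Observation 4:** *A load $S_o$ is safe if and only if $S_o<\min_{p\in I}S(p)$.*

*Proof.* By (13), every operating point has $S(p)\le S_o$. So if $S_o<\min_I S$, none lies in $I$.

Conversely, suppose $S_o\ge\min_I S$. If $S_o\ge S(p_s)$, then $p_s\in I$ is an operating point. Otherwise, the intermediate value theorem gives $p\in I$ with $p<p_s$ and $S(p)=S_o$, and this is an operating point. ∎

A concave function attains its minimum over a closed interval at an endpoint. Together with (11), this gives (4) and proves part (b).

To compare with the description of safety in [2], suppose $S_o<S_s$. Since $S$ is concave and $S(0)<S_o<S(p_s)$, it takes the value $S_o$ exactly once below $p_s$. The operating point is then unique, and is the smaller root of $S(p)=S_o$. Thus a load is safe precisely when it is below $S_s$ and the smaller root has finite mean delay. This is the criterion of [2, Section 3.3].

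## 4. Effects of the Backoff Factor

Fix $r$ and $r_0$, and let $N\to\infty$. The equation $\phi(p_s)=1$ gives

$$0<1-rp_s=r_0S_s/N\le r_0/N,$$

so $p_s\to1/r$. Also, $S(p)$ converges uniformly on $[0,1/r]$ to

$$\sigma(p)=-(1-p)\ln(1-p).$$

Since eventually $N\ge N_s^*$, the threshold (4) tends to $\min[\sigma(r^{-2}),\sigma(r^{-1})]$. This is (5).

The function $\sigma$ is strictly concave, with its peak at $1-e^{-1}$. The difference $\sigma(r^{-2})-\sigma(r^{-1})$ is positive when $r^{-2}$ is at the peak and negative when $r^{-1}$ is at the peak. It therefore vanishes at some $r^*>1$. Let $c$ be the common value of the two terms there.

By strict concavity, $\sigma<c$ outside $[(r^*)^{-2},(r^*)^{-1}]$. If $r>r^*$, then $r^{-2}$ lies outside this interval. If $r<r^*$, then $r^{-1}$ does. So $r^*$ is the unique maximizer of (5), which proves part (c).

Numerically, $r^*\approx1.3757$ and $c\approx0.3545$. For $r=2$, the limit is $\frac34\ln\frac43\approx0.2158$.

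## 5. Starvation

Every operating point satisfies $p\le p_s<1/r$, so (9) applies. It is therefore non-starved exactly when $p<r^{-2}$.

**Saturated Case**

Here $p=p_s$. By (11), the network is non-starved if and only if $N<N_s^*$.

**Non-saturated Case**

Here $\rho<1$, so by part (a) the condition $p<r^{-2}$ is also the condition for finite mean delay.

Finally, if $N\ge N_s^*$, then $I=[r^{-2},p_s]$, and the starved operating points are exactly those in $I$. By Observation 4, there are none if and only if $S_o<S_{SBMD}$. This proves part (d) and completes the proof of the theorem. ∎

## 6. Conclusions

In the proxy model, the delay and starvation conditions of [2] come from two facts. Locally, passing from the service time to its normalized tail replaces $p$ by $pr$. This turns the condition $pr<1$ for finite mean service time into the condition $pr^2<1$ for a finite second moment. Globally, the operating points with infinite mean delay lie in one interval, and

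$$S_{SBMD}=\min\left\{S(p):\ \min(r^{-2},p_s)\le p\le p_s\right\}.$$

Although the theorem does not require it, the same identity describes the whole delay distribution. For $\rho<1$, Beneš's formula [15] states that $W$ is distributed as a sum of $K$ independent variables with density $\Pr[X_p>u]/m(p)$, $u>0$. Here $K$ is independent of the summands and $\Pr[K=k]=(1-\rho)\rho^k$ for $k\ge0$. By (7), each summand is distributed as $X_{pr}$ minus an independent uniform variable on $[0,1)$. Together with (16), this expresses $D$ through service times at the two collision probabilities $p$ and $pr$.
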